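# A SHORT PROOF OF THE LINE-SHIFTING THEOREM FOR BENDERS DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glomb, Liers and Rösel select Benders cuts by their depth, which measures how much of the segment from the current iterate to a core point they exclude. Their main theorem assumes that the iterate is no better than a given threshold, that the core point is no worse, and that no optimality cut meets the threshold with equality at both points. It states that the optimal solutions of one linear program are cuts of maximum depth.

We derive this theorem from a single identity, treating optimality and feasibility cuts together. No fractional program is needed, and the cut-generating program is not dualized. The original statement requires one exception, which can arise only if the value of the iterate equals the threshold: an optimal solution of value zero may be a feasibility cut that the iterate satisfies. The identity also gives a short proof that the selected cut is Pareto-optimal, provided that the master domain is convex and the cut meets the segment in the relative interior of that domain.

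**Keywords.** Benders Decomposition, Cut Selection, Pareto-optimality

## 1. Introduction and Literature Review

Benders Decomposition (**BD**), due to Benders (1962), replaces the value function of a linear subproblem by cuts that are generated on demand. Many cuts are usually available for one iterate, and a selection strategy decides among them. This article concerns the optimal line-shifting (**OLS**) strategy of Glomb et al. (2024).

1.1. **Literature on cut selection.** Magnanti and Wong (1981) use a core point to obtain non-dominated optimality cuts. Fischetti et al. (2010) represent optimality and feasibility cuts by a single cone, from which a cut is chosen after normalization. Cornuéjols and Lemaréchal (2006) study separation through the reverse polar set. Conforti and Wolsey (2019) and Serra (2020) use a point of the set to be separated as a guide for the cut. Brandenberg and Stursberg (2021) and Hosseini and Turner (2025) develop such normalizations for BD. Seo et al. (2022) select the cut closest to a guiding point, and Legault et al. (2025) show that this is equivalent to the Conforti–Wolsey selection.

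Glomb et al. (2024) add a threshold $\beta$, typically the incumbent value, and compare cuts by the sets of master points that can still attain it. Their Theorem 3.16 computes a cut of maximum depth by one linear program. Their Theorem 3.10 gives conditions under which such a cut is Pareto-optimal.

1.2. **Known approaches to the line-shifting theorem.** The original proof sets up one bilinear program for optimality cuts and another for feasibility cuts (Propositions 3.11 and 3.13 there). Each is rewritten as a fractional program and linearized by the method of Charnes and Cooper (1962) (Lemmas 3.12 and 3.14). The two optimal values are then compared (Lemma 3.15).

A second route starts from the remark of Glomb et al. (2024) that their program is a facet-generating program for a shifted iterate. The dual of such a program finds the first point at which a ray enters the epigraph; see Brandenberg and Stursberg (2021) and, for general normalizations, Fang et al. (2025). This route requires forming and interpreting the dual, and then translating the resulting supporting hyperplane into a statement about depths.

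1.3. **Contribution and Structure of this Article.** We attach one affine function to every cut. The normalization of Glomb et al. (2024) says precisely that this function has slope $-1$ along the segment. Its zero, which is the depth, therefore equals its initial value, which is the objective. Beyond this identity, the proof needs only the validity of Benders cuts, the existence of the classical cut, and the fact that a feasible bounded linear program attains its optimum.

The cone of cuts is that of Fischetti et al. (2010), and rescaling in a cone is also the idea behind Charnes and Cooper (1962). Our contribution is the shorter argument, together with the correction of a boundary case in which the original statement fails. All other cases of that statement are proved under the original assumptions.

Section 2 contains the definitions. Section 3 proves the line-shifting theorem and Pareto-optimality. Section 4 gives a summary, and Appendix A contains two examples that delimit the theorem.

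## 2. Benders Decomposition and Line-Shifting Cuts

2.1. **Benders Decomposition.** For a set $X \subseteq \mathbb{R}^n$, consider

$$\min\{f^Tx + c^Ty \mid Hx + Ay \ge b,\ x \in X,\ y \ge 0\}. \tag{1}$$

Define

$$S(x) := \min\{c^Ty \mid Ay \ge b - Hx,\ y \ge 0\}, \qquad F(x) := f^Tx + S(x),$$

with $S(x) = \infty$ if the subproblem is infeasible. As in Glomb et al. (2024), the dual polyhedron $\{\pi \ge 0 \mid \pi^TA \le c^T\}$ is non-empty, so $S > -\infty$.

A *cut* is a pair $(\rho,\alpha) \ge 0$ with $\rho^TA \le \alpha c^T$. It stands for the master constraint

$$\rho^T(b - Hx) \le \alpha\eta,$$

where $\eta$ estimates $S(x)$. Positive multiples give the same constraint. For $\alpha > 0$ this is the *optimality cut* $\omega(x) \le \eta$ with $\omega(x) = \rho^T(b-Hx)/\alpha$. For $\alpha = 0$ it is the *feasibility cut* $\omega(x) \le 0$ with $\omega(x) = \rho^T(b-Hx)$.

Fix a threshold $\beta \in \mathbb{R}$. The *excess* of a cut is its violation at $\eta = \beta - f^Tx$, that is, the affine function

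$$g(x) := \rho^T(b - Hx) + \alpha(f^Tx - \beta). \tag{2}$$

It equals $\alpha(f^Tx + \omega(x) - \beta)$ for an optimality cut and $\omega(x)$ for a feasibility cut. The two facts on which BD rests now read as follows.

**Observation 2.1.** *Let $x \in \mathbb{R}^n$.*

*i) If $F(x) \le \beta$, then every cut has $g(x) \le 0$.*

*ii) If $S(x) < \infty$, some optimality cut has $g(x) = F(x) - \beta$. If $S(x) = \infty$, some feasibility cut has $g(x) > 0$. We call this the classical cut at $x$.*

*Proof.* For i), an optimal subproblem solution $y$ gives $\rho^T(b-Hx) \le \rho^TAy \le \alpha c^Ty \le \alpha(\beta - f^Tx)$.

For ii), we use linear programming duality and the Farkas lemma (Schrijver, 1986, Chapter 7). If $S(x) < \infty$, the former gives $\rho \ge 0$ with $\rho^TA \le c^T$ and $\rho^T(b-Hx) = S(x)$; take $\alpha = 1$. Otherwise, the latter gives $\rho \ge 0$ with $\rho^TA \le 0$ and $\rho^T(b-Hx) > 0$; take $\alpha = 0$. □

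2.2. **Line-Shifting Cuts and β-Dominance.** From now on, we fix an iterate $\bar{x}$ and a core point $\tilde{x}$ with

$$\bar{x} \in X, \qquad \tilde{x} \in \operatorname{conv}(X), \qquad F(\tilde{x}) \le \beta \le F(\bar{x}), \tag{3}$$

and write $x_t := \bar{x} + t(\tilde{x} - \bar{x})$. The following are Definitions 3.8, 3.9 and 3.5 of Glomb et al. (2024), expressed through the excess.

**Definition 2.2** (Line-shifting cut, OLS cut)**.** *A cut reaches $\bar{x}$ if $g(\bar{x}) \ge 0$, with strict inequality if $\alpha = 0$. It is line-shifting with depth $\mu \in [0,1]$ if it reaches $\bar{x}$ and*

$$g(x_\mu) = 0, \qquad g(x_t) < 0 \quad \text{for all } t \in (\mu,1).$$

*An OLS cut is a line-shifting cut of maximum depth.*

The depth is unique because $g$ is affine, and it is unchanged by positive scaling of the cut. We call an optimality cut *flat* if $g(\bar{x}) = g(\tilde{x}) = 0$. A flat cut is line-shifting with depth 1.

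**Definition 2.3** (β-Dominance)**.** *The solution candidate set of a cut with excess $g$ is $C_g := \{x \in X \mid g(x) \le 0\}$. The cut is $\beta$-dominated if some cut with excess $h$ has $C_h \subsetneq C_g$.*

## 3. Maximum Depth and Pareto-Optimality

The cut-generating program, Problem (12) in Glomb et al. (2024), is

$$\begin{aligned}
\max\quad & \rho^T(b - H\bar{x}) + \alpha(f^T\bar{x} - \beta) \\
\text{s.t.}\quad & \rho^TH(\tilde{x} - \bar{x}) - \alpha f^T(\tilde{x} - \bar{x}) = 1, \\
& \rho^TA \le \alpha c^T, \quad \rho \ge 0, \quad \alpha \ge 0.
\end{aligned} \tag{4}$$

3.1. **An Introductory Example.** The mechanism of the proof is visible in the running example of Glomb et al. (2024).

**Example 3.1.** *There, $f = -\frac{1}{10}$, $\beta = \frac{3}{10}$, $\bar{x} = -2$ and $\tilde{x} = 2$. The cuts $\eta \ge -1-2x$ and $\eta \ge -x$ have excesses $2.9 - 8.4t$ and $1.9 - 4.4t$ at $x_t$. Scaled to slope $-1$, these become $\frac{29}{84} - t$ and $\frac{19}{44} - t$. The values at $t = 0$ are now the depths, so comparing depths amounts to comparing values at $\bar{x}$.*

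3.2. **Computing OLS Cuts.** The next result is Theorem 3.16 of Glomb et al. (2024), with the necessary exception in ii) and with a converse in iii).

**Theorem 3.2.** *Assume (3), and assume that no optimality cut is flat.*

*i) Problem (4) has an optimal solution, and its optimal value $\bar{\mu}$ is the maximum depth of a line-shifting cut.*

*ii) For each optimal solution $(\bar{\rho},\bar{\alpha})$, the cut $\bar{\rho}^T(b-Hx) \le \bar{\alpha}\eta$ is an OLS cut with depth $\bar{\mu}$, unless $\bar{\alpha} = \bar{\mu} = 0$. This exception cannot occur if $F(\bar{x}) > \beta$.*

*iii) Every OLS cut is a positive multiple of an optimal solution.*

*Proof.* By (2), Problem (4) maximizes $g(\bar{x})$ over the cuts with $g(\bar{x}) - g(\tilde{x}) = 1$. Since $g$ is affine, each feasible solution satisfies

$$g(x_t) = g(\bar{x}) - t \quad \text{for all } t \in \mathbb{R}. \tag{5}$$

For $t = 1$, Observation 2.1 i) gives $g(\bar{x}) \le 1$. Hence, by (5), a feasible solution that reaches $\bar{x}$ is line-shifting, and its depth is its objective value $g(\bar{x})$.

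Conversely, any cut that reaches $\bar{x}$ has $g(\bar{x}) \ge 0 \ge g(\tilde{x})$. The two values are not both zero, by assumption if $\alpha > 0$ and by definition if $\alpha = 0$. Dividing the cut by $g(\bar{x}) - g(\tilde{x}) > 0$ makes it feasible. Thus, up to scaling, *the line-shifting cuts are the feasible solutions that reach $\bar{x}$, and depth equals objective value.*

The classical cut at $\bar{x}$ reaches $\bar{x}$. So Problem (4) attains an optimal value $\bar{\mu} \in [0,1]$, which is positive if $F(\bar{x}) > \beta$. An optimal solution therefore reaches $\bar{x}$ unless $\bar{\alpha} = \bar{\mu} = 0$. No depth exceeds $\bar{\mu}$, and the depth $\bar{\mu}$ is attained: by any optimal solution if $\bar{\mu} > 0$, and by the classical cut if $\bar{\mu} = 0$. This proves i), ii) and iii). □

3.3. **Pareto-Optimality.** Identity (5) and the bound $g(\bar{x}) \le 1$ were obtained without excluding flat cuts, so they remain available in the next theorem. Its proof moves slightly past a relative interior point, as do those of Magnanti and Wong (1981) and Glomb et al. (2024).

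**Theorem 3.3.** *Assume (3), and let $X$ be convex. An optimal solution of Problem (4) with value $\bar{\mu}$ is not $\beta$-dominated if $x' := x_{\bar{\mu}} \in \operatorname{relint}(X)$.*

*Proof.* Let $g$ be the excess of the optimal solution, so that $g(x') = 0$ by (5). Let $h$ be the excess of any cut, and put $s := h(\bar{x}) - h(\tilde{x})$. Then $h(x') \le 0$. Indeed, if $s > 0$, the cut divided by $s$ is feasible, and (5) gives $h(x')/s = h(\bar{x})/s - \bar{\mu} \le 0$. If $s \le 0$, then $h(x') = h(\tilde{x}) + (1-\bar{\mu})s \le 0$.

Suppose that $C_h \subsetneq C_g$, and choose $z \in X$ with $g(z) \le 0 < h(z)$. The point

$$w := x' + \varepsilon(x' - z) + \varepsilon^2(\bar{x} - \tilde{x})$$

lies in the affine hull of $X$. For small $\varepsilon > 0$, it therefore lies in $X$ and satisfies

$$g(w) = -\varepsilon g(z) + \varepsilon^2 > 0, \qquad h(w) \le -\varepsilon h(z) + \varepsilon^2 s < 0.$$

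Hence $w \in C_h \setminus C_g$, a contradiction. □

This contains Theorem 3.10 of Glomb et al. (2024).

**Corollary 3.4.** *Assume (3), and let $X$ be convex. An OLS cut with depth $\bar{\mu} < 1$ is not $\beta$-dominated if $x_{\bar{\mu}} \in \operatorname{relint}(X)$.*

*Proof.* A flat cut would have depth 1, so none exists. By Theorem 3.2, a positive multiple of the OLS cut is optimal for Problem (4) with value $\bar{\mu}$. Apply Theorem 3.3. □

3.4. **Concluding Remarks.**

3.4.1. *On the exception in Theorem 3.2.* A solution with $\bar{\alpha} = \bar{\mu} = 0$ is a feasibility cut with $\omega(\bar{x}) = 0$, whereas Definition 3.8 of Glomb et al. (2024) requires $\omega(\bar{x}) > 0$. Such a solution is never line-shifting, and Example A.1 shows that it can be optimal. Part ii) thus excludes exactly the solutions for which the original statement is false. Algorithm 1 of Glomb et al. (2024) is not affected, since it uses a solution of Problem (4) only if its value is positive.

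Alternatively, one may let a feasibility cut reach $\bar{x}$ also when $g(\bar{x}) = 0 > g(\tilde{x})$. Then every feasible solution with non-negative value reaches $\bar{x}$, and the same proof gives Theorem 3.2 without the exception.

3.4.2. *On flat cuts.* The exclusion of flat cuts is used once, to ensure that $g(\bar{x}) - g(\tilde{x}) > 0$. By Example A.2, it cannot be dropped from Theorem 3.2.

## 4. Summary and Outlook

The normalization in Problem (4) makes the objective value of a line-shifting cut equal to its depth. Under (3) and in the absence of flat cuts, this identifies the OLS cuts with the optimal solutions, apart from feasibility cuts of value zero. For convex $X$, the same identity shows that an optimal solution is not $\beta$-dominated when $x_{\bar{\mu}}$ is a relative interior point.

Polyhedrality enters only through the existence of the classical cut and the attainment of the optimum. It would be of interest to find natural conditions that secure both for conic subproblems.

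## Appendix A. Examples

**Example A.1** (An optimal solution need not be line-shifting)**.** *Consider*

$$\min\{-x + y \mid x - y \ge 0,\ x \in [0,1],\ y \ge 0\}$$

*with $\bar{x} = 0$, $\tilde{x} = 1$ and $\beta = 0$. Here $F(x) = -x$ on $[0,1]$, so (3) holds. Every pair $(\rho,\alpha) \ge 0$ is a cut, with excess $g(x) = -(\rho+\alpha)x$. In particular, no optimality cut is flat.*

*Problem (4) maximizes the zero function subject to $\rho + \alpha = 1$ and $\rho,\alpha \ge 0$. The vertex $(1,0)$ is optimal and gives the feasibility cut $\omega(x) = -x \le 0$. Since $\omega(\bar{x}) = 0$, this cut is not line-shifting. The example contradicts the literal statements of Theorem 3.16 and Lemma 3.12 ii) of Glomb et al. (2024).*

**Example A.2** (Flat cuts must be excluded in Theorem 3.2)**.** *Consider*

$$\min\{y \mid 2x + y \ge 1,\ x \in [0,1],\ y \ge 0\}$$

*with $\bar{x} = 0$, $\tilde{x} = 1$ and $\beta = 0$. Then $F(\bar{x}) = 1$ and $F(\tilde{x}) = 0$, so (3) holds. The cuts are the pairs with $0 \le \rho \le \alpha$, and $g(x) = \rho(1-2x)$.*

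*The cut $(0,1)$ is flat, so the maximum depth is 1. However, Problem (4) forces $\rho = \frac12$ and has optimal value $\frac12$. Theorem 3.3 still applies and shows that its optimal solutions are not $\beta$-dominated.*
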